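# Minimax-Optimal Smoothing Schedules for Convex Optimization with Nonsmooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing schemes replace a nonsmooth objective and nonsmooth constraints by approximations indexed by a parameter $\eta$, which is either held fixed or reduced between epochs. We determine what changing $\eta$ costs and what it gains. For $(\alpha,\beta)$-smoothable problems with initial distance $R$, the minimax error of methods that make $M_k$ queries at the $k$th smoothing level is $\Theta\big(\sqrt{\alpha\beta}R/(\sum_kM_k^2)^{1/2}\big)$. Changing $\eta$ at every step therefore forfeits acceleration. We also find the sharp constant $C$ in the minimax rate $C\sqrt{\alpha\beta}R/N$ for $N$ queries. Without constraints, fixed smoothing has $C=2$, while the best schedule is geometric and has $C=1.9253\ldots$. The constant falls to $\sqrt{27/8}$ if the smoothing is $\beta$-Lipschitz in $\eta$. It falls to $1$ if the smoothing is jointly convex in $(x,\eta)$, as the standard ones are. Allowing arbitrarily many constraints multiplies each constant by $\sqrt2$. All lower bounds hold for randomized methods.

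**Keywords** Smoothing · Convex optimization · Oracle complexity

## 1 Introduction

We study the convex program

$$\min_{x\in\mathcal X}\ \{f(x)\mid g(x)\le0\},\tag{NSCopt}$$

where $\mathcal X\subseteq\mathbb R^n$ is closed and convex, and $f,g_1,\dots,g_m$ are accessed through smooth approximations indexed by a *level* $\eta>0$. Zhang, Shanbhag and Fang [20] solve (NSCopt) by an augmented Lagrangian scheme whose $k$th epoch takes $M_k$ accelerated steps at level $\eta_k$. Their bounds slightly favor a fixed level, while their experiments favor diminishing levels. Since the definition of smoothability constrains each level separately, it is not clear how much progress survives a change of level.

> **Gap and Relevance.** A smoothing scheme must divide its queries among levels. What is the best accuracy attainable with a given division, and can any division beat a single well-chosen level?

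**1.1. Related work.** (a) *Smoothing techniques.* Nesterov [13] and Beck and Teboulle [1] obtained the error $2\sqrt{2\alpha\beta}R/N$ with a fixed level. Applied to an exact penalty function, their approach already gives complexity $\mathcal O(1/\varepsilon)$ for (NSCopt), so we claim no novelty for this order.

For structured smoothings, reducing $\eta$ at every step gives the rate $\mathcal O(\log N/N)$ [4] or $\mathcal O(1/N)$ [3, 14, 15, 18, 19]. In particular, Tran-Dinh [18] obtained the constant $\sqrt6$ for quadratic prox-functions. Jalilzadeh et al. [9] studied such schemes for smoothable stochastic problems. Lipschitz dependence on $\eta$ is assumed in [2].

(b) *Lower bounds and optimal constants.* The order $1/N$ cannot be improved for bilinear saddle-point problems [16]; see also [19]. Devolder, Glineur and Nesterov [5] showed that accelerated methods must accumulate the errors of an inexact oracle. This is the closest precedent for the case $M_k\equiv1$ of Theorem 1. For one smooth function, the optimized gradient method of Kim and Fessler [10] is exactly optimal [7]. Zoll and Grimmer [21] optimize constants for inexactly smooth functions queried through their own subgradients. To our knowledge, no earlier lower bound depends on the smoothing schedule or identifies the sharp constant for a smoothing oracle.

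**1.2. Examples.** Smoothings differ in how their levels are linked.

(a) *Max-type smoothing.* The function $\max_{u\in U}\{\langle Ax,u\rangle-\phi(u)-\eta d(u)\}$ of [13] is jointly convex in $(x,\eta)$. This covers Moreau envelopes of Lipschitz functions, log-sum-exp, and the function $\sqrt{x^2+\eta^2}-\eta$ used for the fused Lasso in [20].

(b) *Randomized smoothing.* The function $\mathbb E\,h(x+\eta Z)$, shifted by a multiple of $\eta$, is also jointly convex.

(c) *Rebuilt surrogates.* Approximations constructed afresh for each accuracy need not be linked at all.

**1.3. Contributions.** Table 1 compares our results with earlier ones.

(i) We determine the minimax error for every vector of epoch lengths, up to a universal factor.

(ii) We determine the sharp asymptotic constant for fixed smoothing, and for unrestricted methods under three types of smoothing.

(iii) For the smoothings in (a) and (b), we show that diminishing levels halve the minimax error of fixed smoothing, without knowledge of $N$.

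**Table 1** Error after $N$ queries. Explicit constants are in units of $\sqrt{\alpha\beta}R$, and those in the last four rows are asymptotic. Here $\sigma=1$ without constraints and $\sigma=2$ in general.

| Ref. | Smoothing | Levels | Error | Proved sharp |
|---|---|---|---|---|
| [1, 13] | general | fixed | $2\sqrt2/N$ | in order [16] |
| [18] | quadratic prox | new at each step | $\sqrt6/N$ | in order [16] |
| [20] | general | geometric | $\tilde{\mathcal O}(N^{-2/3})$ | no |
| Thm. 1 | general | $M_k$ queries at $\eta_k$ | $\Theta(1/\lVert M\rVert)$ | in order, for every $M$ |
| Thm. 2 | any type | fixed | $2\sqrt\sigma/N$ | with constant |
| Thm. 2 | general | unrestricted | $1.9253\ldots\sqrt\sigma/N$ | with constant |
| Thm. 2 | Lipschitz in $\eta$ | unrestricted | $\sqrt{27\sigma/8}/N$ | with constant |
| Thm. 2 | jointly convex | unrestricted | $\sqrt\sigma/N$ | with constant |

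**Organization.** Section 2 gives the model, the main theorems and the scheme. Sections 3 and 4 prove the upper and lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $u_+\triangleq\max\{u,0\}$, and $0^0\triangleq1$.

## 2 A Framework for Smoothing Schedules

### 2.1 Background and Assumptions

**Definition 1** An *$(\alpha,\beta)$-smoothing* [1, 20] of a convex function $h:\mathbb R^n\to\mathbb R$ is a family $(h_\eta)_{\eta>0}$ of convex functions with $(\alpha/\eta)$-Lipschitz gradients such that $h_\eta\le h\le h_\eta+\beta\eta$. Set $h_0\triangleq h$. We distinguish three types.

- Every smoothing is of type $\mathsf G$.
- It is of type $\mathsf L$ if $|h_\eta-h_{\eta'}|\le\beta|\eta-\eta'|$ for all $\eta,\eta'\ge0$.
- It is of type $\mathsf J$ if $(x,\eta)\mapsto h_\eta(x)$ is convex on $\mathbb R^n\times[0,\infty)$.

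Type $\mathsf J$ implies type $\mathsf L$, since a convex function of $\eta\ge0$ lying between $h(x)-\beta\eta$ and $h(x)$ has all its slopes in $[-\beta,0]$.

**Assumption 1** (a) The Lagrangian of (NSCopt) has a saddle point $(x^*,\lambda^*)$ with $\|x_0-x^*\|\le R$ and $\|\lambda^*\|_1\le b$.

(b) The function $f$ has an $(\alpha_f,\beta_f)$-smoothing and each $g_i$ has an $(\alpha_g,\beta_g)$-smoothing, where $\alpha_f+b\alpha_g\le\alpha$ and $\beta_f+b\beta_g\le\beta$.

Let $f^*$ be the optimal value, and define

$$P_\eta\triangleq f_\eta+b\max\{0,g_{1,\eta},\dots,g_{m,\eta}\},\qquad P\triangleq P_0.$$

The *error* of $x\in\mathcal X$ is $P(x)-f^*$. It is at least $f(x)-f^*$, and at least $(b-\|\lambda^*\|_1)\max_i g_i(x)_+\ge0$. It therefore controls both suboptimality and infeasibility when $b>\|\lambda^*\|_1$.

We consider two problem classes. Class $\sigma=1$ has $m=0$ and $\mathcal X=\mathbb R^n$. Class $\sigma=2$ consists of all problems satisfying Assumption 1. The dimension is unrestricted in both.

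A *query* $(\eta,x)\in(0,\infty)\times\mathbb R^n$ returns the values and gradients of $f_\eta,g_{1,\eta},\dots,g_{m,\eta}$ at $x$. A *method* knows $n,m,\mathcal X,x_0,b,\alpha,\beta,R$. It makes $N$ adaptive, possibly randomized queries and outputs a point of $\mathcal X$.

For a type $\bullet\in\{\mathsf G,\mathsf L,\mathsf J\}$, let $\mathcal E_\sigma^\bullet(N)$ be the infimum over methods of the worst-case expected error. For positive integers $M=(M_1,\dots,M_K)$, let $\mathcal E^\bullet_\sigma[M]$ be the same infimum over methods that follow a *schedule*. This means that deterministic levels $\eta_1>\dots>\eta_K$ are chosen in advance, and epoch $k$ makes $M_k$ queries at level $\eta_k$. Fixed smoothing is the case $M=(N)$.

Replacing each $h_\eta(x)$ by $h_{c\eta/\beta}(x_0+Rx)/c$, where $c=\sqrt{\alpha\beta}R$, preserves types and divides errors by $c$. **We henceforth take $\alpha=\beta=R=1$.**

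### 2.2 Main results

**Theorem 1** (Cost of changing levels) *For $\sigma\in\{1,2\}$ and every $M$,*

$$\frac1{2\|M\|}\le\mathcal E^{\mathsf G}_\sigma[M]\le\frac{2\sqrt\sigma}{\|M\|}.$$

*The lower bound holds even for smoothings that are nonincreasing in $\eta$.*

Let $w=0.5436\ldots$ be the real root of $w+w^2+w^3=1$, the reciprocal of the tribonacci constant. Then

$$1-w^4=2(1-w)=2w(1-w^3).\tag{1}$$

Define $\kappa\triangleq1/(w\sqrt{1-w^4})=1.9253\ldots$.

**Theorem 2** (Benefit of changing levels) *Let $\sigma\in\{1,2\}$. As $N\to\infty$, the following hold.*

*(a) $N\mathcal E^\bullet_\sigma[(N)]\to2\sqrt\sigma$ for each of the three types.*

*(b) $N\mathcal E_\sigma^{\mathsf G}(N)\to\kappa\sqrt\sigma$.*

*(c) $N\mathcal E_\sigma^{\mathsf L}(N)\to\sqrt{27\sigma/8}$.*

*(d) $N\mathcal E_\sigma^{\mathsf J}(N)\to\sqrt\sigma$. Moreover, for every $N\ge1$,*

$$\frac1{N+5/4}\le\mathcal E_1^{\mathsf J}(N)\le\frac1{N-3/10}.$$

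### 2.3 A smoothed prox-linear scheme

All upper bounds come from Nesterov's scheme for minimax problems [12, Sec. 2.3], run with changing levels. For $\sigma=1$ we use longer steps, as in the optimized gradient method [10, 17].

Let $\nu_t$ denote the level of the $t$th query. Let $\ell_t$ be obtained from $P_{\nu_t}$ by linearizing $f_{\nu_t}$ and each $g_{i,\nu_t}$ at the query point $x_t$. Then $\ell_t$ is convex and

$$\ell_t\le P_{\nu_t}\le\ell_t+\tfrac1{2\nu_t}\|\cdot-x_t\|^2.\tag{2}$$

> **Smoothed prox-linear scheme (Sm-PL).** Given $y_0=z_0=x_0$, levels $\nu_1\ge\dots\ge\nu_N>0$ and weights $a_t>0$, let $A_t\triangleq a_1+\dots+a_t$. For $t=1,\dots,N$:
>
> [1] Set $x_t=(A_{t-1}y_{t-1}+a_tz_{t-1})/A_t$ and query $(\nu_t,x_t)$.
>
> [2] Set $y_t=\arg\min_{y\in\mathcal X}\{\ell_t(y)+\frac1{2\nu_t}\|y-x_t\|^2\}$ and $q_t=(x_t-y_t)/\nu_t$.
>
> [3] Set $z_t=z_{t-1}-a_tq_t$.
>
> Output $y_N$.

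Step [2] uses no queries. It is a projection when $m=0$, and a convex quadratic program over $\mathcal X$ otherwise.

## 3 Rate Analysis

### 3.1 Preliminary results

Set $\nu_{N+1}=0$, and read any term with the factor $A_0=0$ as zero. For $1\le t\le N$, let the *switching cost* $d_t$ be any applicable entry of the following list:

$$d_t=\begin{cases}\nu_t&\text{always},\\0&\text{if }\nu_{t+1}=\nu_t,\\ \nu_t-\nu_{t+1}&\text{for type }\mathsf L,\\0&\text{for type }\mathsf J\text{, if }t<N\text{ and }A_{t+1}\nu_{t+1}=A_t\nu_t.\end{cases}$$

**Proposition 1** *Consider a problem of class $\sigma$, and suppose that for every $t$,*

$$a_t^2\le A_t\nu_t+(2-\sigma)A_{t-1}\nu_{t-1}.\tag{3}$$

*Then, for any starting point $z_0\in\mathbb R^n$,*

$$A_N(P(y_N)-f^*)+\tfrac12\|z_N-x^*\|^2\le\tfrac12\|z_0-x^*\|^2+\sum_{t=1}^NA_td_t.$$

*Proof* Let $U_t$ be the optimal value in step [2]. By (2) and the optimality condition of that step,

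$$P_{\nu_t}(x)\ge U_t+\tfrac{\nu_t}2\|q_t\|^2+\langle q_t,x-x_t\rangle\qquad(x\in\mathcal X).\tag{4}$$

For $t\ge2$, let $\hat y=y_{t-1}+(2-\sigma)\nu_{t-1}q_t$, which lies in $\mathcal X$. Then

$$P_{\nu_{t-1}}(\hat y)\le U_{t-1}+(2-\sigma)\tfrac{\nu_{t-1}}2\|q_t\|^2.\tag{5}$$

For $\sigma=2$, this is immediate from (2). For $\sigma=1$, the function $\ell_{t-1}$ is affine, so the upper model in (2) equals $U_{t-1}+\|\cdot-y_{t-1}\|^2/(2\nu_{t-1})$, and (5) follows.

Now take $x=(A_{t-1}\hat y+a_tx^*)/A_t$. We claim that

$$A_tP_{\nu_t}(x)\le A_{t-1}\big(P_{\nu_{t-1}}(\hat y)+d_{t-1}\big)+a_tf^*.\tag{6}$$

For the first three entries of the list, this follows from convexity of $P_{\nu_t}$, together with $P_{\nu_t}\le P_{\nu_{t-1}}+d_{t-1}$ and $P_{\nu_t}(x^*)\le f^*$. For the last entry, $(x,\nu_t)$ is the convex combination of $(\hat y,\nu_{t-1})$ and $(x^*,0)$ with weights $A_{t-1}/A_t$ and $a_t/A_t$. Joint convexity then gives (6).

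Since $A_t(x-x_t)=(2-\sigma)A_{t-1}\nu_{t-1}q_t+a_t(x^*-z_{t-1})$, inequalities (3)–(6) yield

$$\begin{aligned}A_t(U_t-f^*)-A_{t-1}(U_{t-1}-f^*+d_{t-1})&\le a_t\langle q_t,z_{t-1}-x^*\rangle-\tfrac{a_t^2}2\|q_t\|^2\\&=\tfrac12\|z_{t-1}-x^*\|^2-\tfrac12\|z_t-x^*\|^2.\end{aligned}$$

Sum over $t$ and use $P(y_N)\le U_N+\nu_N=U_N+d_N$. □

The *standard weights* are $A_t=S_t^2/(2\sigma)$, where $S_t\triangleq\sum_{j\le t}\sqrt{\nu_j}$. They satisfy $a_t^2\le\nu_t(A_t+A_{t-1})/\sigma$, which implies (3). With these weights, Proposition 1 gives

$$P(y_N)-f^*\le\frac{\sigma+\sum_tS_t^2d_t}{S_N^2}.\tag{7}$$

### 3.2 Rate analysis for general smoothings

**Proposition 2** (Arbitrary schedules) *Every schedule is followed by a method with error at most*

$$\frac{\sigma+\sum_kM_k^2\eta_k^2}{\sum_kM_k^2\eta_k}.$$

*Proof* In epoch $k$, run (Sm-PL) afresh at level $\eta_k$ with standard weights, starting from the last $z$-iterate of the previous epoch. Its final weight is $W_k=M_k^2\eta_k/(2\sigma)$. Call its output $y^{(k)}$. Summing Proposition 1 over the epochs gives

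$$\sum_kW_k\big(P(y^{(k)})-f^*-\eta_k\big)\le\tfrac12.$$

Output the $W_k$-weighted average of the points $y^{(k)}$, and use convexity of $P$. □

Letting every $\eta_k$ tend to $\sqrt\sigma/\|M\|$ proves the upper bounds in Theorems 1 and 2(a). The next result proves the upper bound in Theorem 2(b).

**Proposition 3** (Geometric schedule) *Let $c=\sqrt{\sigma(1-w^4)}/(2w)$. For $j=\dots,2,1,0$, use the level $cw^{-2j}/N$ exactly $\lfloor(1-w^4)w^{4j}N\rfloor$ times. A single run of (Sm-PL) with standard weights then makes at most $N$ queries and has error at most $(\kappa\sqrt\sigma+o(1))/N$.*

*Proof* By (1), the value of $S_t$ at the end of the epoch with index $j$ is at most

$$\sqrt{cN}\,(1-w^4)\sum_{i\ge j}w^{3i}=2w\sqrt{cN}\,w^{3j}.$$

For $j=0$, this bound is asymptotically exact by dominated convergence. Take $d_t=\nu_t$ at the ends of epochs and $d_t=0$ elsewhere. Then $\sum_tS_t^2d_t\le4w^2c^2/(1-w^4)$. By (7), $N$ times the error is at most

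$$\frac\sigma{4w^2c}+\frac c{1-w^4}+o(1)=\kappa\sqrt\sigma+o(1).\qquad\square$$

In this schedule, each new epoch divides the level by about $3.38$ and is about $11.44$ times longer than its predecessor.

### 3.3 Rate analysis for linked smoothings

**Proposition 4** *(i) For type $\mathsf L$, take standard weights and $\nu_t=c/\sqrt{tN}$ with $c=\sqrt{3\sigma/8}$. The error is at most $(\sqrt{27\sigma/8}+o(1))/N$.*

*(ii) For type $\mathsf J$, take $a_1=1/\sqrt2$, $a_t=1/\sqrt\sigma$ for $t\ge2$, and $\nu_t=1/(2A_t)$. Then, for every $N$,*

$$P(y_N)-f^*\le\frac{\sqrt\sigma}{N-1+\sqrt{\sigma/2}}.$$

*Proof* (i) We have $S_t\le\frac43\sqrt c\,N^{-1/4}t^{3/4}$ and $S_N^2\sim\frac{16}9cN$. Summation by parts gives

$$\sum_tS_t^2(\nu_t-\nu_{t+1})=\sum_t\nu_t(S_t^2-S_{t-1}^2)\le2\sum_t\nu_t^{3/2}S_t\le\tfrac83c^2=\sigma.$$

Now apply (7).

(ii) Condition (3) holds with equality, and $d_t=0$ for $t<N$. Proposition 1 gives $A_N(P(y_N)-f^*)\le\frac12+A_N\nu_N=1$. □

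This proves the upper bounds in Theorem 2(c) and (d).

**Remark 1** The idea of tying the level to the momentum weights goes back to [14, 18]. For $m=0$ and $\sigma=2$, the method in (ii) is Tran-Dinh's algorithm [18] with a different initial level. The joint-convexity argument lowers its constant from $\sqrt6$ to $\sqrt2$ and covers every prox-function.

## 4 Lower Complexity Bounds

### 4.1 Preliminaries

We start from the classical maximum of affine pieces that are revealed one at a time [11]. We smooth it by infimal convolution, as in [8], and add a radial term to neutralize distant queries, as in [6]. The difficulty here is that all levels must approximate one function, while no available level may reveal two new pieces at once. The next definition expresses these requirements through scalar functions.

Let $T\triangleq N+1$, and let $I_t\subseteq(0,\infty)$ be the set of levels allowed at the $t$th query.

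**Definition 2** A *chain* consists of:

- parameters $\gamma\in(0,1)$ and $\theta\in[0,1)$;
- radii $r_1,\dots,r_T>0$ with $\sum_tr_t^2\le1$, all equal if $\theta>0$;
- heights $H_t\ge0$ and functions $\varphi_t:\mathbb R\times[0,\infty)\to[0,\infty)$ for $1\le t\le T$.

With $\Gamma_t\triangleq1/((1-\theta^2)r_t^2)$, these must satisfy four conditions.

**(C1)** The function $\varphi_t(u,\eta)$ is convex and nondecreasing in $u$, and nonincreasing in $\eta$. Also $\varphi_t(u,0)=H_tu_+$ and $\varphi_t(u,\eta)\ge H_tu-\gamma\eta$.

**(C2)** $H_t^2\Gamma_t<2(1-\gamma)$ for every $t$.

**(C3)** Either $\bigcup_tI_t$ is bounded, or for each $t$ and $u$ we have $\varphi_t(u,\eta)=0$ for all large $\eta$.

**(C4)** Let $t<j\le T$ and $\eta\in I_t$. Write $\varphi_i=\varphi_i(\cdot,\eta)$, and let $L_i$ be its left derivative at $1$. Then $\varphi_j(1)\le\min_{i\le t}\varphi_i(1)$, and

$$\varphi_j(v-\theta^{j-t}\xi)\le\varphi_t(v-\xi)\quad\text{whenever }\gamma\le v\le1,\ \ 0\le\xi\le\eta\Gamma_t\max_{i\le t}\theta^{t-i}L_i.$$

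**Lemma 1** *Given a chain, every method whose $t$th level lies in $I_t$ has worst-case expected error at least $H_T$. This holds over class $1$ if $\theta=0$, and over class $2$ if $\theta>0$. The hard smoothings are nonincreasing in $\eta$. They are of type $\mathsf L$ if every $\varphi_t$ is $\gamma$-Lipschitz in $\eta$, and of type $\mathsf J$ if every $\varphi_t$ is jointly convex.*

### 4.2 Lower bound for a given schedule

*Proof of Theorem 1* It remains to prove the lower bound, and it suffices to treat class $1$. Fix a schedule, so that $I_t=\{\eta_k\}$ when $t$ lies in epoch $k$. Take

$$\theta=0,\qquad\gamma=\tfrac12,\qquad H_t=\varepsilon\triangleq(2\|M\|^2+2)^{-1/2}.$$

Let $r_t^2=2M_k\varepsilon^2$ in epoch $k$, and let $r_T^2=2\varepsilon^2$. Then $\sum_tr_t^2=1$ and $H_t^2\Gamma_t\le\frac12$.

Let $n_k(t)$ count the queries of epoch $k$ made strictly before time $t$. Define

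$$\varphi_t(u,\eta)=(\varepsilon u-\Delta_t(\eta))_+,\qquad\Delta_t(\eta)=\max_{k:\,\eta_k\le\eta}\frac{\eta_k\,n_k(t)}{2M_k},$$

where an empty maximum is zero. The shift $\Delta_t(\eta)$ lies in $[0,\eta/2]$ and is nondecreasing in both $t$ and $\eta$. Hence (C1)–(C3) and the first part of (C4) hold.

Suppose that $t$ lies in epoch $k$ and $j>t$. No smaller level has been used before time $t$, so $\Delta_t(\eta_k)=\eta_kn_k(t)/(2M_k)$. Therefore

$$\Delta_j(\eta_k)-\Delta_t(\eta_k)\ge\frac{\eta_k}{2M_k}=\eta_k\Gamma_t\varepsilon^2\ge\varepsilon\xi$$

for every $\xi$ allowed in (C4). This proves (C4). Lemma 1 gives the bound $\varepsilon\ge1/(2\|M\|)$. □

**Remark 2** Since $\max_kM_k^2\le\|M\|^2\le N\max_kM_k$, the order $1/N$ is attainable exactly when one level receives a fixed fraction of the queries. Epoch lengths $M_k\asymp k^p$, with $p\ge0$, lead to complexity $\Theta(\varepsilon^{-(2p+2)/(2p+1)})$. For $p=0$, this is the complexity of the subgradient method. An $\mathcal O(1/N)$ guarantee for a scheme that reduces $\eta$ at every step must therefore use more than $(\alpha,\beta)$-smoothability and monotonicity in $\eta$.

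### 4.3 Sharp constants

Fix $\gamma\in(0,1)$ and $\theta\in[0,1)$, and set

$$r_t^2=\frac1T,\quad\Gamma=\frac T{1-\theta^2},\quad D=\frac T{\gamma^3(1+\theta)},\quad\tau_t=D\,(t+T^{3/4}),\quad\bar H=\max_tH_t.$$

We write $\zeta=\gamma\eta$. The following criterion handles chains whose slopes vary.

**Lemma 2** *Suppose that $\Gamma\bar H^2\le\gamma^2(1-\gamma)$. Suppose also that for each allowed level $\eta$ there are numbers $F_1\ge\dots\ge F_T\ge0$ with $\zeta F_1\le\bar H^2$ and the following properties.*

*(i) For $u\le1$, we have $\varphi_t(u,\eta)\le F_tu_+$, with equality if $t\le N$.*

*(ii) $F_l-F_{l+1}\ge\zeta DF_lF_{l+1}$ for all $l\le N$.*

*(iii) Either $F_{l+1}\ge\theta F_l$ for all $l\le N$, or $F_l-F_{l+1}\ge\theta^{l-i}(F_i-F_{i+1})$ whenever $i\le l\le N$ and $F_{l+1}>0$.*

*Then (C2) and (C4) hold.*

For positive $F_t$, condition (ii) says that $1/F_t$ grows at rate at least $\zeta$ in the time $\tau_t$. This suggests taking the largest profile with that property below $\kappa/\sqrt\tau$, namely

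$$\Phi(\tau,\zeta)\triangleq\Big(\max_{0\le s\le\tau}\big\{\sqrt s/\kappa+\zeta(\tau-s)\big\}\Big)^{-1}.\tag{8}$$

The value of $\kappa$ enters through the next lemma.

**Lemma 3** *For all $\tau>0$ and $\zeta\ge0$, we have $\kappa/\sqrt\tau-\zeta\le\Phi(\tau,\zeta)\le\kappa/\sqrt\tau$.*

*Proof of Theorem 2* Only the lower bounds remain. In each part we construct a chain for all large $N$ and apply Lemma 1. We then let $\gamma\uparrow1$, taking $\theta=0$ for $\sigma=1$ and letting $\theta\uparrow1$ for $\sigma=2$. Note that

$$N/\sqrt{\tau_T}\to\sqrt{\gamma^3(1+\theta)},\qquad\min_l\tau_l/\tau_{l+1}=\tau_1/\tau_2\to1.$$

It thus suffices in (a)–(c) to obtain $H_T=\sqrt{c/\tau_T}$ with $c=4$, $\kappa^2$ and $27/8$, respectively.

(a) Let $I_t=\{\eta_1\}$, $\zeta=\gamma\eta_1$, $\varepsilon=2/\sqrt{\tau_T}$ and $F_t=(\varepsilon-\zeta)_+\tau_T/\tau_t$. Define

$$\varphi_t(u,\eta)=F_tu_+\quad(t\le N),\qquad\varphi_T(u,\eta)=(\varepsilon u-\gamma\eta)_+.$$

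These functions are jointly convex and satisfy (C1) and (C3), with $H_t=F_t$ for $t\le N$ and $H_T=\varepsilon$. Uniformly in $\eta_1$, we have $\bar H\le\varepsilon\tau_T/\tau_1$, so $\Gamma\bar H^2=\mathcal O(T^{-1/2})$.

If $\zeta\ge\varepsilon$, the remaining hypotheses of Lemma 2 are trivial. Otherwise $\zeta F_1\le\bar H^2$ and (i) holds. Since $\zeta(\varepsilon-\zeta)\le\varepsilon^2/4=1/\tau_T$,

$$\frac1{F_{l+1}}-\frac1{F_l}=\frac D{(\varepsilon-\zeta)\tau_T}\ge\zeta D,$$

which is (ii). Finally, $F_{l+1}/F_l=\tau_l/\tau_{l+1}\ge\theta$ for large $N$, which is (iii).

In the remaining parts, $I_t=(0,\infty)$. For (b) and (c), take $H_t=\sqrt{c/\tau_t}$ and

$$\varphi_t(u,\eta)=\max\{0,\ F_t(\zeta)u,\ H_tu-\zeta\}.$$

We will choose $F_t(\zeta)\in[(H_t-\zeta)_+,H_t]$, nonincreasing in $t$ and $\zeta$, and zero for $\zeta\ge H_1$. Any such choice gives (C1), (C3), hypothesis (i) and $\zeta F_1\le\bar H^2$. Also $\Gamma\bar H^2=\mathcal O(T^{-3/4})$. Only (ii) and (iii) then need checking.

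(b) Let $c=\kappa^2$, and let $F_t(\zeta)=\Phi(\tau_t,\zeta)$ for $\zeta<H_1$. This choice is admissible by (8) and Lemma 3. The function $1/\Phi-\zeta\tau$ is nondecreasing in $\tau$, which gives (ii). Moreover,

$$\frac1{\tau\Phi(\tau,\zeta)}=\max_{0\le p\le1}\Big\{\frac{\sqrt p}{\kappa\sqrt\tau}+\zeta(1-p)\Big\}$$

is nonincreasing in $\tau$. Hence $F_{l+1}\ge(\tau_l/\tau_{l+1})F_l$, which gives (iii).

(c) Let $c=27/8$ and $F_t(\zeta)=(H_t-\zeta)_+$. Then $\varphi_t$ equals $(H_t-\zeta)_+u_+$ for $u\le1$ and $(H_tu-\zeta)_+$ for $u\ge1$. It is therefore $\gamma$-Lipschitz in $\eta$.

Write $H(\tau)=\sqrt{c/\tau}$. Wherever $H>\zeta$,

$$-H'=\tfrac4{27}H^3\ge\zeta(H-\zeta)^2,\qquad\text{so}\qquad\Big(\frac1{H-\zeta}\Big)'\ge\zeta.$$

Integrating over $[\tau_l,\tau_{l+1}]$ gives (ii) when $F_{l+1}>0$, and (ii) is trivial otherwise. Consecutive differences $H_l-H_{l+1}$ have ratio at least $(\tau_1/\tau_2)^{3/2}$, which exceeds $\theta$ for large $N$. This gives the second alternative in (iii).

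(d) Take $H_t=\varepsilon\triangleq\sqrt{\gamma(1+\theta)}/T$ and the jointly convex functions

$$\varphi_t(u,\eta)=(\varepsilon u-\gamma\eta t/T)_+.$$

Conditions (C1), (C3) and the first part of (C4) are clear. For $0\le\xi\le\eta\Gamma\varepsilon$,

$$\varepsilon(1-\theta^{j-t})\xi\le(j-t)(1-\theta)\eta\Gamma\varepsilon^2=\gamma\eta(j-t)/T,$$

which gives the rest of (C4). Condition (C2) reads $\gamma<2(1-\gamma)(1-\theta)T$ and holds for large $N$. This proves the limit.

For $\theta=0$ and any $N$, we may let $\gamma\uparrow2T/(2T+1)$. This gives $\mathcal E_1^{\mathsf J}(N)\ge(T(T+\frac12))^{-1/2}\ge1/(N+\frac54)$. □

## 5 Conclusion

Under smoothability alone, epoch lengths combine through their Euclidean norm, and the best schedule improves on fixed smoothing by less than four percent. Under joint convexity, reducing the level at every step is asymptotically optimal and halves the error.

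These results concern the smoothing oracle, so they do not limit methods that access an underlying saddle-point representation directly. The lower bounds use high dimension and, for $\sigma=2$, many constraints. The sharp constants for a fixed number $m\ge1$ of constraints remain open.

## Appendix

### Proof of Lemma 1

*Step 1: the functions.* Fix an integer $B\ge2$ and $\delta>0$ with $(2T+1)\delta\le1-\gamma$. Let $\mathbb R^n$ have an orthonormal basis $(e_\omega)$ indexed by the nonempty words $\omega$ of length at most $T$ over $\{1,\dots,B\}$. For a word $p$ of length $T$, let $p|t$ be its prefix of length $t$. Define

$$s_T^p=\sqrt{\Gamma_T}\,e_p,\qquad s_t^p=e_{p|t}/r_t+\theta s^p_{t+1}\ \ (t<T),\qquad u^p_t(x)=1-2t\delta-\langle s^p_t,x\rangle.$$

Then $\|s_t^p\|^2=\Gamma_t$, and

$$\langle s_i^p,s_j^p\rangle=\theta^{j-i}\Gamma_t\qquad(i\le t\le j).\tag{9}$$

With $\Lambda=\sqrt{2(1-\gamma)}$ and $0\le t\le T$, set

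$$\psi_\eta^{p,t}(x)=\max\Big\{\Lambda(\|x\|-1)_+,\ \max_{1\le i\le t}\varphi_i(u_i^p(x),\eta)\Big\},$$

$$h_\eta^{p,t}(x)=\min_y\Big\{\psi_\eta^{p,t}(y)+\tfrac1{2\eta}\|x-y\|^2\Big\},\qquad h_0^{p,t}=\psi_0^{p,t}.$$

By (C1), $\varphi_i(\cdot,\eta)$ is $H_i$-Lipschitz. By (C2), $\psi^{p,t}_\eta$ is therefore convex and $\Lambda$-Lipschitz. It is nonincreasing in $\eta$ and lies within $\gamma\eta$ of $\psi_0^{p,t}$.

The Moreau envelope of a fixed convex $\Lambda$-Lipschitz function $\psi$ equals

$$\max_{\|q\|\le\Lambda}\{\langle q,x\rangle-\psi^*(q)-\tfrac\eta2\|q\|^2\}.$$

It has a $(1/\eta)$-Lipschitz gradient, and it is nonincreasing and $(1-\gamma)$-Lipschitz in $\eta$. Taking envelopes also preserves order and commutes with adding constants. Thus $h^{p,t}_\eta$ is a $(1,1)$-smoothing that is nonincreasing in $\eta$, and the assertion about type $\mathsf L$ follows. The assertion about type $\mathsf J$ follows from joint convexity of $\|x-y\|^2/(2\eta)$, read at $\eta=0$ as the indicator of $\{x=y\}$.

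*Step 2: the problems.* For a word $\pi$ of length $T$, let $p\wedge\pi$ be the length of the longest common prefix of $p$ and $\pi$. Let $x^*=\sum_tr_te_{\pi|t}$. Then $\|x^*\|\le1$, and $\langle s_i^p,x^*\rangle\ge1$ for $i\le p\wedge\pi$. Each nonnegative function $h_0^{p,p\wedge\pi}$ therefore vanishes at $x^*$. The initial point is the origin.

If $\theta=0$, take $f=h_0^{\pi,T}$ with no constraints.

If $\theta>0$, add a scalar variable $x'$ and let $\mathcal X$ be the centered ball of radius $2$ in $\mathbb R^{n+1}$. Minimize $x'$ subject to $h_0^{p,p\wedge\pi}(x)-x'\le0$ for all $p$. The point $(x^*,0)$ and the unit multiplier on the constraint $p=\pi$ form a saddle point. Assumption 1 holds with $b=1$ and $\alpha_f=\beta_f=0$.

In both cases $f^*=0$, and the error is at least $h_0^{\pi,T}(x)$. Below, only the $x$-component of a query matters.

*Step 3: distant queries.* We use the following observation. Suppose that $\psi\ge\psi'$ are convex and agree at the proximal point of $\psi'$ at $x$. Then they share that proximal point, so their envelopes have the same value and gradient at $x$.

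Let $\bar H=\max_tH_t$, $\bar\Gamma=\max_t\Gamma_t$ and $\Lambda_0=\max_tH_t\sqrt{\Gamma_t}<\Lambda$. Every term $\varphi_i(u^p_i(y),\eta)$ is at most $\bar H+\Lambda_0\|y\|$. This is at most the radial term once $\|y\|\ge C_0$, for some $C_0$ independent of $B$.

On the ball $\|y\|\le C_0$ we have $u_i^p(y)\le1+C_0\bar\Gamma^{1/2}$. By (C3), there is thus an $\bar\eta$, independent of $B$, such that $\psi_\eta^{p,t}=\psi_\eta^{p,0}$ for all allowed $\eta>\bar\eta$. For $\eta\le\bar\eta$, proximal points lie within $\Lambda\bar\eta$ of $x$.

Consequently, if $\|x\|>C\triangleq C_0+\Lambda\bar\eta$ and $\eta$ is allowed, the value and gradient of $h_\eta^{p,t}$ at $x$ do not depend on $t$. Such a point also satisfies $h_0^{\pi,T}(x)\ge H_T$.

*Step 4: one new piece per query.* Say that $x$ is *blind* to a word $\omega$ if its component on the words extending $\omega$, including $\omega$ itself, has norm at most $\delta/\bar\Gamma^{1/2}$.

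Suppose that $\eta\in I_t$ and that $x$ is blind to $p|t$. We claim that $h_\eta^{p,t'}$ and $h_\eta^{p,t}$ have the same value and gradient at $x$ for every $t'\ge t$.

Drop the superscript $p$ from $s_i$ and $u_i$, and let $y$ be the proximal point of $\psi^{p,t}_\eta$ at $x$. By the observation in Step 3, it suffices to show that

$$\varphi_j(u_j(y))\le\psi^{p,t}_\eta(y)\qquad(j>t).\tag{10}$$

Subgradients of the radial term at $y$ are nonnegative multiples of $y$. The optimality condition therefore gives

$$y=\rho\Big(x+\eta\sum_{i\le t}\mu_ic_is_i\Big),$$

where $\rho\in(0,1]$, $\mu_i\ge0$, $\sum_i\mu_i\le1$ and $0\le c_i\in\partial\varphi_i(u_i(y))$. Put

$$\xi=\rho\eta\Gamma_t\sum_{i\le t}\mu_ic_i\theta^{t-i},\qquad v=1-(2t+1)\delta\in[\gamma,1].$$

Blindness gives $|\langle s_j,x\rangle|\le\delta$ for $j\ge t$. By (9),

$$u_t(y)\ge v-\xi,\qquad u_j(y)\le v-\theta^{j-t}\xi\le1\quad(j>t).$$

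If $u_i(y)\ge1$ for some $i\le t$, the first part of (C4) yields (10). Otherwise $c_i\le L_i$ for all $i\le t$, and the second part of (C4) yields (10).

*Step 5: a random word.* Draw $\pi$ uniformly and condition on the internal randomness of the method. Consider a modified run in which the $t$th query is answered with each $h^{p,t'}_\eta$ replaced by $h_\eta^{p,\min\{t',t\}}$. On inconsistent histories, extend the method arbitrarily while respecting the sets $I_t$.

The $t$th modified answer depends on $\pi$ only through $\pi|t$. For $\theta>0$, this holds because $\pi|t$ determines $\min\{p\wedge\pi,t\}$. For $\theta=0$, it holds because $s_i^\pi=e_{\pi|i}/r_i$. The $t$th query point $x_t$ thus depends only on $\pi|(t-1)$. The same is true of the output, which we denote by $x_T$.

The $B$ possible values of $\pi|t$ have disjoint sets of extensions. By Markov's inequality,

$$\mathbb P\big(\|x_t\|\le C\text{ and }x_t\text{ is not blind to }\pi|t\big)\le\frac{C^2\bar\Gamma}{B\delta^2}.$$

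Outside these $T$ events, Steps 3 and 4 show that every modified answer is the true answer. The two runs then coincide, and $h_0^{\pi,T}(x_T)\ge H_T(1-(2T+1)\delta)$. Errors are nonnegative, so some $\pi$ has expected error at least

$$\Big(1-\frac{TC^2\bar\Gamma}{B\delta^2}\Big)\big(1-(2T+1)\delta\big)H_T.$$

Let $B\to\infty$ and then $\delta\to0$. □

### Proof of Lemma 2

Condition (C2) and the first part of (C4) are immediate. Together with (ii), either alternative in (iii) gives

$$F_l-F_{l+1}\ge\zeta D\,\theta^{l-i}F_iF_{l+1}\qquad(i\le l\le N).\tag{11}$$

Fix $t,j,v,\xi$ as in (C4), and note that $L_i=F_i$ for $i\le t$. Let $\bar F=\max_{i\le t}\theta^{t-i}F_i$ and $\hat\xi=\xi/v$. Then $\hat\xi\le\gamma^{-2}\zeta\Gamma\bar F\le1-\gamma$, and so

$$\frac{(1-\theta)\hat\xi}{1-\hat\xi}\le\gamma^{-3}(1-\theta)\Gamma\zeta\bar F=\zeta D\bar F.$$

By (11), $F_l\ge F_{l+1}(1+\zeta D\bar F\theta^{l-t})$ for $l\ge t$. Iterating from $l=t$ to $j-1$ gives

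$$F_t\ge F_j\Big(1+\zeta D\bar F\,\frac{1-\theta^{j-t}}{1-\theta}\Big)\ge F_j\,\frac{1-\theta^{j-t}\hat\xi}{1-\hat\xi}.$$

Hence $F_j(v-\theta^{j-t}\xi)\le F_t(v-\xi)$, and (i) completes the proof. □

### Proof of Lemma 3

Taking $s=\tau$ in (8) gives the upper bound, and the case $\zeta=0$ is trivial. For $\zeta>0$, put $c=\kappa^2$ and $h=\kappa/(\zeta\sqrt\tau)$.

The function $s\mapsto\sqrt s/\kappa-\zeta s$ peaks at $\sqrt s=1/(2\kappa\zeta)$. If $h\ge2c$, the maximum in (8) is therefore attained at $s=\tau$, and $\Phi=\kappa/\sqrt\tau$.

If $h<2c$, then $\zeta/\Phi=c/h^2+1/(4c)$. The lower bound becomes $(h-1)\big(c/h^2+1/(4c)\big)\le1$, which is equivalent to

$$Q(h)\triangleq h^3-(1+4c)h^2+4c^2h-4c^2\le0.$$

With $y=w^2$, we have $c=1/(y(1-y^2))$ and

$$Q(h)=\Big(h-\frac2{1-y^2}\Big)^2\Big(h-\frac1{y^2}\Big).$$

Indeed, the constant and linear coefficients agree identically in $y$. The quadratic coefficients agree when $(1+y^2)^2=4y$, which holds because $1+w^4=2w$ by (1). Finally, $y<0.3$ gives $2y<1-y^2$. Hence $h<2c<1/y^2$, and $Q(h)\le0$. □

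## References

1. Beck, A., Teboulle, M.: Smoothing and first order methods: a unified framework. SIAM J. Optim. **22**, 557–580 (2012)
2. Bian, W., Chen, X.: A smoothing proximal gradient algorithm for nonsmooth convex regression with cardinality penalty. SIAM J. Numer. Anal. **58**, 858–883 (2020)
3. Boţ, R.I., Böhm, A.: Variable smoothing for convex optimization problems using stochastic gradients. arXiv:1905.06553 (2019)
4. Boţ, R.I., Hendrich, C.: A variable smoothing algorithm for solving convex optimization problems. arXiv:1207.3254 (2012)
5. Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Math. Program. **146**, 37–75 (2014)
6. Diakonikolas, J., Guzmán, C.: Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. **21** (2020)
7. Drori, Y.: The exact information-based complexity of smooth convex minimization. J. Complexity **39**, 1–16 (2017)
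8. Guzmán, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity **31**, 1–14 (2015)
9. Jalilzadeh, A., Shanbhag, U.V., Blanchet, J., Glynn, P.W.: Smoothed variable sample-size accelerated proximal methods for nonsmooth stochastic convex programs. Stoch. Syst. **12**, 373–410 (2022)
10. Kim, D., Fessler, J.A.: Optimized first-order methods for smooth convex minimization. Math. Program. **159**, 81–107 (2016)
11. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
12. Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
13. Nesterov, Y.: Smooth minimization of non-smooth functions. Math. Program. **103**, 127–152 (2005)
14. Nesterov, Y.: Excessive gap technique in nonsmooth convex minimization. SIAM J. Optim. **16**, 235–249 (2005)
15. Nguyen, Q.V., Fercoq, O., Cevher, V.: Smoothing technique for nonsmooth composite minimization with linear operator. arXiv:1706.05837 (2017)
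16. Ouyang, Y., Xu, Y.: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. **185**, 1–35 (2021)
17. Park, C., Park, J., Ryu, E.K.: Factor-$\sqrt2$ acceleration of accelerated gradient methods. Appl. Math. Optim. **88** (2023)
18. Tran-Dinh, Q.: Adaptive smoothing algorithms for nonsmooth composite convex minimization. Comput. Optim. Appl. **66**, 425–451 (2017)
19. Xin, B., Deng, Q.: Optimal first-order methods for a class of structured Hölder-smooth problems. arXiv:2610.21595 (2026)
20. Zhang, P., Shanbhag, U.V., Fang, E.X.: A smoothed augmented Lagrangian framework for convex optimization with nonsmooth constraints. J. Sci. Comput. **104**, 46 (2025)
21. Zoll, A., Grimmer, B.: Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505 (2026)
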